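\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathsf{d}}
\newcommand{\ty}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{Stability patterns of boundary-damped strings beyond bounded variation}
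\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small\noindent
By a theorem of Schmid, a first-order port-Hamiltonian system with an energy density of bounded variation is exponentially stable under every boundary condition whose dissipation dominates the state at one endpoint. For vibrating strings with measurable coefficients, bounded above and away from zero, we determine exactly which sets of these boundary conditions occur as the set of exponentially stabilizing ones. For real boundary conditions there are precisely thirteen such sets. Each is realized by a mass density obeying any prescribed modulus of continuity weaker than Lipschitz. In particular, there is a string that is exponentially stable with one free and one damped end, but not with two damped ends. On the other hand, if a string is exponentially stable with a single damper at the left end, and also with a single damper at the right end, then it is exponentially stable under all of Schmid's boundary conditions.
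\end{abstract}

\section{Introduction}

This paper is about the boundary stabilization of a vibrating string
\begin{align} \label{eq:string}
\rho(\zeta)\,\partial_t^2 w(t,\zeta) = \partial_\zeta\big(T(\zeta)\,\partial_\zeta w(t,\zeta)\big) \qquad (\zeta\in[0,1])
\end{align}
whose mass density $\rho$ and modulus of elasticity $T$ have no regularity. By a \emph{string} we always mean a pair of measurable functions with $\ul m\le \rho, 1/T\le \ol m$ for some $\ul m,\ol m\in(0,\infty)$. Writing $v:=\partial_t w$ for the velocity and $f:=T\partial_\zeta w$ for the force, we can cast~\eqref{eq:string} as the port-Hamiltonian system
\begin{align*}
\dot x = P_1\partial_\zeta(\mathcal Hx),\qquad
\mathcal Hx=\begin{pmatrix} v\\ f\end{pmatrix},\qquad
\mathcal H=\begin{pmatrix}1/\rho&0\\0&T\end{pmatrix},\qquad
P_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}
\end{align*}
in $L^2([0,1],\C^2)$, with energy $\frac12\int_0^1x^*\mathcal Hx\d\zeta$. We impose a boundary condition
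\begin{align} \label{eq:bc}
W\big(v(1),f(1),v(0),f(0)\big)^\top=0, \qquad W\in\C^{2\times4},
\end{align}
and call it \emph{damping} if there are $\kappa>0$ and $c\in\{0,1\}$ such that~\eqref{eq:bc} implies
\begin{align} \label{eq:diss}
\Re(\ol v f)(1)-\Re(\ol v f)(0)\le-\kappa\big(|v(c)|^2+|f(c)|^2\big).
\end{align}
The left-hand side is the rate of change of the energy. Schmid~\cite{Sc} (Theorem~3.5) proved that every damping boundary condition gives an exponentially stable semigroup as soon as $\mathcal H$ is of bounded variation. We ask how much of this conclusion survives when the regularity assumption is dropped.
\smallskip

To describe the answer, let $\T:=\R/\pi\Z$. The \emph{conservative condition with angle $\theta\in\T$} at an endpoint is $v\sin\theta+if\cos\theta=0$. Thus $\theta=0$ is a free end and $\theta=\pi/2$ is a clamped end. Every damping boundary condition has one of the following \emph{types}, where $\D$ stands for ``damped'':
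\begin{itemize}
\item type $(\theta,\D)$: the conservative condition with angle $\theta$ at $0$, and $f(1)=-\mu v(1)$ with $\Re\mu>0$;
\item type $(\D,\theta)$: $f(0)=\mu v(0)$ with $\Re\mu>0$, and the conservative condition with angle $\theta$ at $1$;
\item type $(\D,\D)$: the inequality~\eqref{eq:diss} holds both for $c=0$ and for $c=1$.
\end{itemize}
For a given string, exponential stability turns out to depend only on the type. Let $\mathcal T$ be the set of all types. The \emph{stability pattern} of the string is the set $\mathcal S\subset\mathcal T$ of those types which give exponential stability. For any $\mathcal S\subset \mathcal T$ we put
\begin{align*}
\Sigma_0:=\{\theta\in\T:(\theta,\D)\in\mathcal S\},\qquad \Sigma_1:=\{\theta\in\T:(\D,\theta)\in\mathcal S\}.
\end{align*}
In this language, Schmid's theorem says that $\mathcal S=\mathcal T$ for strings of bounded variation.
\smallskip

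Our main result is that a set $\mathcal S\subset\mathcal T$ is the stability pattern of some string if and only if it obeys the following three rules.
\begin{itemize}
\item[(R1)] $\Sigma_0$ and $\Sigma_1$ are $F_\sigma$ sets and are invariant under $\theta\mapsto-\theta$.
\item[(R2)] If $\Sigma_0$ and $\Sigma_1$ are both non-empty, then $\mathcal S=\mathcal T$.
\item[(R3)] If $\Sigma_0$ or $\Sigma_1$ has at least two elements, then $(\D,\D)\in\mathcal S$.
\end{itemize}
Moreover, all these patterns appear immediately below Lipschitz regularity. Given any modulus of continuity $\omega$ with $\omega(h)/h\to\infty$ as $h\searrow0$, each pattern is realized with $T=1$ and with a density $\rho$ that obeys $\omega$ and is smooth away from one endpoint. Necessity of the rules is Corollary~\ref{cor:rules} and sufficiency is Theorem~\ref{thm:real}. For real matrices $W$ there are five types, and exactly $13$ of the $32$ conceivable patterns occur (Corollary~\ref{cor:13}). One of them belongs to an exponentially stable string that loses its exponential stability when a second damper, however weak, is attached.
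\smallskip

Let us compare this with earlier work. Schmid's theorem extends results for smooth densities~\cite{ViZwLeMa09}, \cite{JaZw} and a result of Cox and Zuazua~\cite{CoZu95}. That rough coefficients can trap waves is not new. Castro and Zuazua~\cite{CaZu02} disproved boundary observability for H\"older continuous densities. Fanelli and Zuazua~\cite{FaZu15} gave counterexamples for moduli close to the Lipschitz one, and proved observability under an integral Zygmund condition. Like theirs, our construction uses resonant oscillations at rapidly increasing frequencies, an idea that goes back to~\cite{CoDeSp79}. Those examples have to produce trapped waves along one sequence of frequencies. Ours must in addition exclude trapping, at all frequencies, for a prescribed set of boundary conditions.

Trostorff and Waurick~\cite{TrWa} characterized exponential stability of port-Hamiltonian systems under a uniform bound on the fundamental matrices. The work closest to ours is that of Kuettler and Waurick~\cite{KuWa}. They give a characterization for all measurable densities, show that the uniform bound is not necessary, and exhibit a system with strictly dissipative boundary conditions that is not exponentially stable. Their criterion treats one boundary condition at a time, and a special case of it (Lemma~\ref{lm:crit}) is our starting point. As far as we know, the implications (R2) and (R3) between different boundary conditions, and the fact that no further implications hold, are new. We prove these implications for strings only and make no claim about systems with more components.
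\smallskip

We close with some notation. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_p$ for the norm of $L^p$, and $e_\theta:=(\cos\theta,\sin\theta)^\top$. The type obtained from $\ty$ by reversing the sign of its angle is $\ol\ty$, with $\ol{(\D,\D)}:=(\D,\D)$. As a topological space, $\mathcal T$ is the disjoint union of two circles and a point. For an entire function $E$ we set $E^\#(\lambda):=\ol{E(\ol\lambda)}$. The letter $C$ denotes positive constants that may change from line to line, and $\asymp$ means that a quotient stays between two positive constants.

\section{Some preliminaries in the frequency domain}

This section reduces exponential stability to a bound for an ordinary differential equation and collects some consequences of that bound. We use the unknown $y:=(v,-if)^\top$ and put
\begin{align*}
G:=\begin{pmatrix}\rho&0\\0&1/T\end{pmatrix},\qquad J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \scprd{u,y}:=\int_0^1u^*Gy\d\zeta .
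\end{align*}
The energy is $\norm y^2/2$, and the string equation reads $\dot y=\mathcal Ay:=-iG^{-1}Jy'$. For $u,y\in W^{1,2}((0,1),\C^2)$, integration by parts gives
\begin{align} \label{eq:green}
\scprd{u,\mathcal Ay}+\scprd{\mathcal Au,y}=-i\,u^*Jy\big|_0^1=:[u,y].
\end{align}
This is a Hermitian form of signature $(2,2)$ in the boundary values, and $[y,y]$ is twice the left-hand side of~\eqref{eq:diss}.

\begin{lm} \label{lm:types}
Every damping boundary condition is of type $(\theta,\D)$, $(\D,\theta)$ or $(\D,\D)$. If $W$ is real, the only possible angles are $0$ and $\pi/2$.
\end{lm}

\begin{proof}
Let $V\subset\C^2\times\C^2$ be the space of permitted values $(y(0),y(1))$. We have $\dim V\ge2$, and $[\cdot,\cdot]$ is non-positive on $V$, so $\dim V=2$. If the form is negative definite on $V$, the type is $(\D,\D)$.

Otherwise there is a non-zero $p\in V$ with $[p,p]=0$. Suppose that $c=1$, the other case being symmetric. By~\eqref{eq:diss} the component of $p$ at $1$ vanishes. Then $[p,p]=0$ forces $p$ to be a multiple of $(e_\theta,0)$ for some $\theta$. The Cauchy--Schwarz inequality for semidefinite forms yields $[p,y]=0$, that is, $y(0)\in\C e_\theta$, for all elements of $V$. Hence $V=\C e_\theta\times V_1$ with a line $V_1$. On $V_1\setminus\{0\}$ we have $\Re(\ol vf)<0$, so $V_1$ is given by $f=-\mu v$ with $\Re\mu>0$. If $W$ is real, the line $\C(\cos\theta,i\sin\theta)$ of permitted values $(v(0),f(0))$ is invariant under conjugation, so $\theta\in\{0,\pi/2\}$.
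\end{proof}

The equation $\mathcal Ay=i\lambda y$ is equivalent to
\begin{align} \label{eq:ode}
y'=\lambda JGy .
\end{align}
For $\lambda\in\R$ we define, in terms of the solutions $y$ of~\eqref{eq:ode},
\begin{equation} \label{eq:tau}
\begin{aligned}
\tau_{(\theta,\D)}(\lambda)&:=\norm y^2/|y(1)|^2 \qquad\text{where } y(0)=e_\theta,\\
\tau_{(\D,\theta)}(\lambda)&:=\norm y^2/|y(0)|^2 \qquad\text{where } y(1)=e_\theta,\\
\tau_{(\D,\D)}(\lambda)&:=\max_{y\ne0}\ \norm y^2/\big(|y(0)|^2+|y(1)|^2\big).
\end{aligned}
\end{equation}
Since~\eqref{eq:ode} has real coefficients, the maximum may be taken over real solutions. The next lemma is a special case of~\cite{KuWa} (Theorem~6.6). We include a short proof, whose first half is the computation in their Lemma~6.3.

\begin{lm} \label{lm:crit}
A string with a damping boundary condition of type $\ty$ is exponentially stable if and only if $\sup_{\lambda\in\R}\tau_\ty(\lambda)<\infty$.
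\end{lm}

\begin{proof}
Let $A$ be the restriction of $\mathcal A$ defined by the boundary condition. It is dissipative and therefore generates a contraction semigroup (Theorem~1.1 of~\cite{JaMoZw15}). Its resolvent is compact. It has no imaginary eigenvalue, because by~\eqref{eq:diss} an eigenfunction would vanish at $c$. So $R_\lambda:=(i\lambda-A)^{-1}$ exists for all $\lambda\in\R$. By the Gearhart--Pr\"uss theorem~\cite{Pr84}, exponential stability is equivalent to $\sup_{\lambda\in\R}\norm{R_\lambda}<\infty$.
\smallskip

We first show that $\norm{R_\lambda+R_\lambda^*}\asymp\tau_\ty(\lambda)$. Let $\mathcal D$ consist of the $W^{1,2}$ functions that satisfy the conservative condition, if there is one. Let $\Gamma y\in\C^{2k}$ collect the values of $y$ at the $k\in\{1,2\}$ damped ends. On $\mathcal D$, the expression~\eqref{eq:green} is a form $[\Gamma u,\Gamma y]$ of signature $(k,k)$. We have $D(A)=\{y\in\mathcal D:\Gamma y\in V\}$ for a $k$-dimensional space $V$ on which $|p|_V^2:=-[p,p]$ is positive definite. Let $\Pi$ be the $[\cdot,\cdot]$-orthogonal projection onto $V$. The form is positive definite on $\ker\Pi$.

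Let $\mathcal N_\lambda$ be the $k$-dimensional space of solutions of~\eqref{eq:ode} in $\mathcal D$. For $u\in\mathcal N_\lambda$ we have $[\Gamma u,\Gamma u]=0$, whence $|\Pi\Gamma u|_V\asymp|\Gamma u|$ uniformly in $\lambda$. In particular, $\Pi\Gamma$ maps $\mathcal N_\lambda$ onto $V$. For $y=R_\lambda g$, formula~\eqref{eq:green} gives $\scprd{u,g}=-[\Pi\Gamma u,\Gamma y]$ and
\begin{align*}
2\Re\scprd{g,R_\lambda g}=|\Gamma y|_V^2=\max_{0\ne u\in\mathcal N_\lambda}\frac{|\scprd{u,g}|^2}{|\Pi\Gamma u|_V^2}.
\end{align*}
Taking the supremum over $\norm g=1$ proves the claim.
\smallskip

It remains to bound $R_\lambda$ under the assumption that $0\le (R_\lambda+R_\lambda^*)/2\le K$ for all real $\lambda$. Write $R_\lambda=Y_1+iY_2$ with compact self-adjoint $Y_1,Y_2$, and let $Y_2g=\sigma g$ with $g\neq0$ and $\sigma\ne0$. The vector $\tilde g:=g+i\sigma^{-1}R_\lambda g=i\sigma^{-1}Y_1g$ satisfies $R_{\lambda+1/\sigma}\tilde g=R_\lambda g$. Thus $Y_1g\ne0$, and
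\begin{align*}
\norm{Y_1g}^2\le K\scprd{g,Y_1g}=K\Re\scprd{\tilde g,R_{\lambda+1/\sigma}\tilde g}\le K^2\sigma^{-2}\norm{Y_1g}^2 .
\end{align*}
So $|\sigma|\le K$, and therefore $\norm{R_\lambda}\le2K$.
\end{proof}

We note two symmetries. If $y$ solves~\eqref{eq:ode}, then $(y_1,-y_2)$ solves it with $-\lambda$ in place of $\lambda$, so that
\begin{align} \label{eq:sym}
\tau_{\ol\ty}(-\lambda)=\tau_\ty(\lambda).
\end{align}
Furthermore, $(y_1,-y_2)(1-\zeta)$ solves~\eqref{eq:ode} for the \emph{reflected string} $G(1-\zeta)$. Reflection thus interchanges the types $(\theta,\D)$ and $(\D,-\theta)$.
\smallskip

We now allow complex frequencies $\lambda=\xi+i\eta$ and recall some standard facts on canonical systems~\cite{dB}. Let $u$ solve~\eqref{eq:ode} with a fixed initial value $u(0)\in\R^2\setminus\{0\}$. Its \emph{Hermite--Biehler function}
\begin{align*}
E(\lambda):=u_1(1,\lambda)-iu_2(1,\lambda)
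\end{align*}
is entire of exponential type, and $E^\#=u_1(1,\cdot)+iu_2(1,\cdot)$. Differentiating in $\zeta$, one verifies the first of the identities
\begin{align} \label{eq:HB}
\Im(\ol{u_1}u_2)(\zeta)=\eta\int_0^\zeta u^*Gu,\qquad |E|^2-|E^\#|^2=4\eta\norm u^2,
\end{align}
and the second is its case $\zeta=1$. Hence $E$ has no zeros in $\{\eta\ge0\}$. On $\R$ we write $E=|E|\e^{-i\phi}$ with a smooth \emph{phase} $\phi$. Differentiating the second identity at $\eta=0$ gives
\begin{align} \label{eq:phase}
\norm u^2=\phi'|E|^2=-\Im(\ol EE'),\qquad |E|=|u(1)|\qquad\text{on }\R .
\end{align}
In particular $\phi'>0$, and $\phi'=\tau_{(\theta,\D)}$ if $u(0)=e_\theta$. For real $\lambda$ the polar angle of $u$ has $\zeta$-derivative $\lambda u^*Gu/|u|^2$, so $\phi(\xi)\to\pm\infty$ as $\xi\to\pm\infty$. Estimates of the following kind are familiar from the theory of de Branges spaces, see for instance~\cite{LySe02}. They are unaffected if $E$ is multiplied by a unimodular constant.

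\begin{lm} \label{lm:HB}
Suppose that $\phi'\le K$ on $\R$, and let $h:=iE'/E$. Then, for $\xi,\xi'\in\R$ and $\eta\ge0$,
\begin{itemize}
\item[(i)] $|h'(\xi+i\eta)|\le K\phi'(\xi)\le K^2$,
\item[(ii)] $\phi'(\xi')\le(1+K|\xi-\xi'|)^2\phi'(\xi)$,
\item[(iii)] $1-|(E^\#/E)(\xi+i\eta)|\ge\eta\,\phi'(\xi)/(1+K\eta)^2$.
\end{itemize}
\end{lm}

\begin{proof}
Let $\lambda_k=a_k-ib_k$, with $b_k>0$, be the zeros of $E$. The function $\Theta:=E^\#/E$ is inner in the upper half-plane and analytic across $\R$. Up to a unimodular constant, it is therefore the Blaschke product with zeros $\ol{\lambda_k}$ times $\e^{2i\gamma\lambda}$ for some $\gamma\ge0$ (Chapter~II of~\cite{Ga}). From $\Theta=\e^{2i\phi}$ on $\R$ and from Hadamard's factorization of $E$ we get
\begin{align*}
\phi'(\xi)=\gamma+\sum_k\frac{b_k}{|\xi-\lambda_k|^2},\qquad h'(\lambda)=-i\sum_k\frac1{(\lambda-\lambda_k)^2}.
\end{align*}
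The choice $\xi=a_k$ shows that $b_k\ge1/K$. Together with $|\xi+i\eta-\lambda_k|\ge|\xi-\lambda_k|$, this gives~(i). It also gives $|\xi-\lambda_k|\le(1+K|\xi-\xi'|)|\xi'-\lambda_k|$, which proves~(ii).

Likewise $|\lambda-\lambda_k|\le(1+K\eta)|\xi-\lambda_k|$ for $\lambda=\xi+i\eta$. So with $r:=\eta\phi'(\xi)/(1+K\eta)^2\le1/4$ we have
\begin{align*}
|\Theta(\lambda)|^2=\e^{-4\gamma\eta}\prod_k\Big(1-\frac{4\eta b_k}{|\lambda-\lambda_k|^2}\Big)\le\e^{-4r}\le(1-r)^2,
\end{align*}
which is~(iii).
\end{proof}

\section{Rigidity results}

Here we prove that every stability pattern obeys (R1), (R2) and (R3). We denote by $M(\lambda)$ the monodromy matrix of~\eqref{eq:ode}, defined by $y(1)=M(\lambda)y(0)$. It is entire of exponential type, real on $\R$, and has determinant $1$. The first theorem identifies the strings for which the conclusion of Schmid's theorem holds.

\begin{thm} \label{thm:twosided}
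For every string the following statements are equivalent:
\begin{itemize}
\item[(i)] $\Sigma_0\ne\emptyset$ and $\Sigma_1\ne\emptyset$,
\item[(ii)] $\sup_{\lambda\in\R}\norm{M(\lambda)}<\infty$,
\item[(iii)] $\mathcal S=\mathcal T$.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (iii) implies (i). Assume (ii). Then $M'$ is bounded on $\R$ by Bernstein's inequality~\cite{Le}, and $\norm{M^{-1}}=\norm M$. By~\eqref{eq:phase}, all real solutions at real frequencies satisfy $\norm y^2\le\norm M\norm{M'}|y(0)|^2$ and $|y(0)|\asymp|y(1)|$. So (iii) follows from Lemma~\ref{lm:crit}.
\smallskip

Now assume (i), and pick $\theta\in\Sigma_0$ and $\tilde\theta\in\Sigma_1$. We derive (ii) in four steps. Let $u,\tilde u$ be the solutions of~\eqref{eq:ode} with $u(0)=e_\theta$ and $\tilde u(1)=e_{\tilde\theta}$. Their Wronskian $\Delta(\lambda):=\det(\tilde u,u)$ is independent of $\zeta$. We can therefore write
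\begin{align*}
u(1)=Be_{\tilde\theta}+\Delta Je_{\tilde\theta},\qquad \tilde u(0)=\tilde Be_\theta-\Delta Je_\theta,
\end{align*}
where $B,\tilde B,\Delta$ are entire and real on $\R$. Put
\begin{align*}
E:=B-i\Delta,\qquad\tilde E:=\tilde B-i\Delta,\qquad F:=E\tilde E,\qquad H:=iF'/F .
\end{align*}
Up to unimodular constants, $E$ is the Hermite--Biehler function of $u$, and $\tilde E$ is that of the solution of the reflected string corresponding to $\tilde u$. Their phases satisfy $\phi'=\tau_{(\theta,\D)}\le K$ and $\tilde\phi'=\tau_{(\D,\tilde\theta)}\le K$ for some $K$. So Lemma~\ref{lm:HB} applies to both. On $\R$,
\begin{align} \label{eq:sin}
\Delta=|E|\sin\phi=|\tilde E|\sin\tilde\phi .
\end{align}
The set $\Lambda$ of real zeros of $\Delta$ is thus discrete and unbounded in both directions. A closed interval between consecutive points of $\Lambda$ will be called a \emph{gap}. Over each gap, both phases increase by exactly $\pi$. At points of $\Lambda$ we have $u=B\tilde u$ and $\tilde u=\tilde Bu$, so that
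\begin{align} \label{eq:F1}
F=1\quad\text{on }\Lambda .
\end{align}

In the first step we prove that
\begin{align} \label{eq:Hbound}
|H(\xi+i\eta)|\le9K\qquad(\xi\in\R,\ \eta\ge0).
\end{align}
On $\R$ we have $\Re H=\phi'+\tilde\phi'\in(0,2K]$ and $\Im H=(\log|F|)'$. By~\eqref{eq:F1} and Rolle's theorem, $\Im H$ has a zero in every gap. By Lemma~\ref{lm:HB}~(i), the integral of $|H'|$ over a gap is at most $2\pi K$. Hence $|H|\le2K+2\pi K\le9K$ on $\R$. The same lemma shows that $H$ grows at most linearly in the upper half-plane. So~\eqref{eq:Hbound} follows from the Phragm\'en--Lindel\"of principle.
\smallskip

In the second step we prove that
\begin{align} \label{eq:growth}
|F(\xi+i\eta)|\ge\ul m^2(1+K)^{-4}\,\phi'(\xi)\tilde\phi'(\xi)\,\e^{\ul m\eta}\qquad(\xi\in\R,\ \eta\ge1).
\end{align}
Fix $\lambda=\xi+i\eta$ and let $I(\zeta):=\eta\int_0^\zeta u^*Gu$. By~\eqref{eq:HB} we have $I\le|u|^2/2\le I'/(2\ul m\eta)$ almost everywhere. Hence $I(1/2)\le\e^{-\ul m\eta}I(1)\le\e^{-\ul m\eta}|E|^2/4$. Applying~\eqref{eq:HB} to the reflected string as well, we obtain
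\begin{align*}
\int_0^{1/2}|u|^2\d\zeta\le\frac{\e^{-\ul m\eta}|E|^2}{4\ul m\eta},\qquad\int_0^{1}|\tilde u|^2\d\zeta\le\frac{|\tilde E|^2}{4\ul m\eta}.
\end{align*}
Integrating $|\Delta|\le|u||\tilde u|$ over $[0,1/2]$ now gives $|\Delta|^2\le\e^{-\ul m\eta}|F|^2/(2\ul m\eta)^2$. On the other hand, $2i\Delta=E^\#-E=\tilde E^\#-\tilde E$, so Lemma~\ref{lm:HB}~(iii) gives
\begin{align} \label{eq:Deltalow}
|\Delta|\ge\frac{\eta\,\phi'(\xi)}{2(1+K\eta)^2}|E|,\qquad|\Delta|\ge\frac{\eta\,\tilde\phi'(\xi)}{2(1+K\eta)^2}|\tilde E| .
\end{align}
We multiply these two inequalities and compare with the upper bound for $|\Delta|^2$. Since $\eta/(1+K\eta)\ge1/(1+K)$, this yields~\eqref{eq:growth}.
\smallskip

In the third step we prove that the gaps have bounded length. Let $[a,a+L]$ be a gap. Integrating Lemma~\ref{lm:HB}~(ii) over it, we find
\begin{align} \label{eq:philow}
\phi'(\xi),\ \tilde\phi'(\xi)\ge\frac{\pi}{L(1+KL)^2}\qquad(\xi\in[a,a+L]).
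\end{align}
Suppose that $L>1$ and put $g(\eta):=\log|F(a+i\eta)|$. Then $g(0)=0$ and $g'(\eta)=\Re H(a+i\eta)$. By~\eqref{eq:Hbound}, \eqref{eq:growth} and~\eqref{eq:philow},
\begin{align*}
|g(\eta)|\le9K\eta,\qquad g(\eta)\ge\ul m\eta-6\log L-C\qquad(\eta\ge1),
\end{align*}
with $C$ independent of the gap. An integration by parts therefore shows that
\begin{align} \label{eq:lower}
\int_{\sqrt L}^L\frac{g'(\eta)}\eta\d\eta
=\frac{g(\eta)}\eta\bigg|_{\sqrt L}^L+\int_{\sqrt L}^L\frac{g(\eta)}{\eta^2}\d\eta
\ge-18K+\frac{\ul m}2\log L-\frac{6\log L+C}{\sqrt L}.
\end{align}
Next we apply Cauchy's theorem to $H(a+z)/z$ on the quarter annulus $\sqrt L\le|z|\le L$, $0\le\arg z\le\pi/2$. By~\eqref{eq:Hbound}, each circular arc contributes at most $9K\pi/2$ in modulus. Taking real parts, we get
\begin{align} \label{eq:upper}
\int_{\sqrt L}^L\frac{g'(\eta)}\eta\d\eta\le\int_{\sqrt L}^L\frac{(\phi'+\tilde\phi')(a+\xi)}\xi\d\xi+9K\pi\le2\pi+9K\pi .
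\end{align}
Together, \eqref{eq:lower} and~\eqref{eq:upper} bound $L$ by a constant $L_0$.
\smallskip

In the fourth step we bound $M$. By~\eqref{eq:philow} and the third step, $\phi'\asymp\tilde\phi'\asymp1$. So $|\sin\phi(\xi)|$ and $|\sin\tilde\phi(\xi)|$ are both comparable to $\operatorname{dist}(\xi,\Lambda)$, and~\eqref{eq:sin} yields $|E|\asymp|\tilde E|$ on $\R$. By~\eqref{eq:F1} and~\eqref{eq:Hbound} we also have $|\log|F||\le9KL_0$ on $\R$. Consequently $|E|\asymp|\tilde E|\asymp1$ on $\R$.

For $0\le\eta\le1$, Lemma~\ref{lm:HB}~(i) gives $|\partial_\eta\log|E||=|\Re h|\le K+K^2$, and similarly for $\tilde E$. Thus $|E|\asymp|\tilde E|\asymp1$ on the line $\eta=1$, too. On that line $|\Delta|$ is bounded away from zero by~\eqref{eq:Deltalow}. Also $|u(1)|^2=(|E|^2+|E^\#|^2)/2\le|E|^2$ and $|\tilde u(0)|\le|\tilde E|$ there. Since
\begin{align*}
M\,\big(\tilde u(0),\,e_\theta\big)=\big(e_{\tilde\theta},\,u(1)\big),\qquad\det\big(\tilde u(0),\,e_\theta\big)=\Delta,
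\end{align*}
the matrix $M$ is bounded on the line $\eta=1$, and by conjugation on the line $\eta=-1$. The Phragm\'en--Lindel\"of principle for the strip now gives~(ii).
\end{proof}

Exponential stability with one damper does not imply exponential stability with two, as we will see. It does so, however, when it holds for two different conservative conditions.

\begin{thm} \label{thm:twoangles}
If a string is such that $\Sigma_0$ or $\Sigma_1$ has at least two elements, then $(\D,\D)\in\mathcal S$.
\end{thm}

\begin{proof}
By reflection we may assume that $\Sigma_0$ contains two different angles $\theta,\hat\theta$. Let $u,\hat u$ be the solutions with initial values $e_\theta,e_{\hat\theta}$. Let $E,\hat E$ be their Hermite--Biehler functions, and let $K$ bound both $\phi'$ and $\hat\phi'$. No non-trivial real combination of $E$ and $\hat E$ vanishes in the closed upper half-plane, so $r:=\hat E/E$ takes no real value there. Hence $\Im\log r$ takes its values in an interval of length $\pi$.
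\smallskip

We first estimate the derivatives of $r$. Lemma~\ref{lm:HB}~(i) gives $|(\log r)''|\le2K^2$ in the closed upper half-plane. On $\R$ we have $|\Im(\log r)'|=|\phi'-\hat\phi'|\le K$. Taylor's formula yields
\begin{align*}
\big|\Im\log r(\xi+i)-\Im\log r(\xi)-\Re(\log r)'(\xi)\big|\le K^2,
\end{align*}
so $|\Re(\log r)'|\le\pi+K^2$ on $\R$.

Fix $\xi\in\R$. After interchanging $\theta$ and $\hat\theta$ if necessary, we have $|r(\xi)|\le1$. Then $|r|,|r'|,|r''|\le C$ on $[\xi-1,\xi+1]$, with $C$ depending only on $K$. As $\Im r$ does not change sign,
\begin{align*}
0\le|\Im r(\xi)|-s\,|\Im r'(\xi)|+Cs^2\qquad(0\le s\le1).
\end{align*}
The choice $s=|\Im r(\xi)|^{1/2}$ gives $|\Im r'(\xi)|\le C|\Im r(\xi)|^{1/2}$. By the constancy of the Wronskian it follows that, at $\xi$,
\begin{align} \label{eq:wr}
|E|^2|\Im r|=|\det(u,\hat u)|=|\sin(\theta-\hat\theta)|\le1,\qquad|E||\Im r'|\le C .
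\end{align}

Now let $y=\alpha u+\beta\hat u$ be a non-zero real solution at the frequency $\xi$. Its Hermite--Biehler function is $E\cdot(\alpha+\beta r)$. So~\eqref{eq:phase} and~\eqref{eq:wr} give
\begin{align*}
\norm y^2&=\phi'|y(1)|^2-\beta|E|^2\Re(\alpha+\beta r)\Im r'+\beta^2|E|^2\Im r\,\Re r'\\
&\le K|y(1)|^2+C|\beta||y(1)|+C\beta^2 .
\end{align*}
Since $|\beta|\le|y(0)|/|\sin(\theta-\hat\theta)|$, the function $\tau_{(\D,\D)}$ is bounded, and Lemma~\ref{lm:crit} applies.
\end{proof}

\begin{cor} \label{cor:rules}
The stability pattern of every string obeys (R1), (R2) and (R3).
\end{cor}

\begin{proof}
For each $\lambda$, the quantity $\tau_\ty(\lambda)$ is continuous in $\ty$. So $\mathcal S$ is the union of the closed sets $\{\ty:\sup_\lambda\tau_\ty(\lambda)\le n\}$, $n\in\N$. Together with~\eqref{eq:sym} this gives (R1). The other two rules are Theorems~\ref{thm:twosided} and~\ref{thm:twoangles}.
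\end{proof}

\section{Realization results}

We now construct a string for every set obeying the three rules. The construction is carried out for the real-linear equation
\begin{align} \label{eq:dirac}
z'(s)=i\lambda z(s)+p(s)\ol{z(s)}\qquad(s\in[0,1]),
\end{align}
where $\lambda\in\R$ and the \emph{potential} $p$ lies in $L^1((0,1),\C)$. Real potentials will correspond to strings, while complex potentials serve as building blocks.

We define $\tau_\ty(p,\lambda)$ as in~\eqref{eq:tau}, replacing $y$ by a solution $z$ of~\eqref{eq:dirac}, $\norm y^2$ by $\int_0^1|z|^2$, and $e_\theta$ by $\e^{i\theta}$. We set $\tau_\ty(p):=\sup_{\lambda\in\R}\tau_\ty(p,\lambda)$. Non-zero solutions satisfy $|(\log|z|)'|\le|p|$. From this and from conjugating~\eqref{eq:dirac} we see that
\begin{align} \label{eq:triv}
\tau_\ty(p)\le\e^{2\norm p_1},\qquad\tau_\ty(\ol p)=\tau_{\ol\ty}(p).
\end{align}
Three lemmas are needed. The first is a standard averaging estimate.

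\begin{lm} \label{lm:avg}
For all $C_0,\eps>0$ there is a $\delta>0$ with the following property. If $\norm p_1,\norm{\hat p}_1\le C_0$, if $\lambda-\hat\lambda\in2\pi\Z$, and if
\begin{align*}
\Big|\int_0^s\big(p(r)\e^{-2i\lambda r}-\hat p(r)\e^{-2i\hat\lambda r}\big)\d r\Big|\le\delta\qquad(s\in[0,1]),
\end{align*}
then $|\tau_\ty(p,\lambda)/\tau_\ty(\hat p,\hat\lambda)-1|\le\eps$ for all $\ty\in\mathcal T$.
\end{lm}

\begin{proof}
Let $z,\hat z$ solve the two equations and have the same value, of modulus $1$, at an endpoint $c$. The function $g:=\e^{-i\lambda s}z$ solves $g'=k\ol g$ with $k:=p\e^{-2i\lambda s}$. Define $\hat g$ and $\hat k$ in the same way. Then $g(c)=\hat g(c)$ and $\e^{-C_0}\le|\hat g|\le\e^{C_0}$. With $\Phi(s):=\int_c^s(k-\hat k)$ we have $|\Phi|\le2\delta$ and
\begin{align*}
(g-\hat g)(s)=\int_c^sk\,\ol{(g-\hat g)}+\Phi(s)\ol{\hat g(s)}-\int_c^s\Phi\,\ol{\hat g'} .
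\end{align*}
Gronwall's lemma gives $|g-\hat g|\le2\delta(1+C_0)\e^{3C_0}|\hat g|$. So $|z|/|\hat z|$ is uniformly close to $1$ for small $\delta$, which proves the assertion.
\end{proof}

The second lemma says that a fast oscillation inserts a copy of any given potential at high frequencies and has almost no other effect.

\begin{lm} \label{lm:super}
Let $q\in C_c^\infty((0,1),\R)$ and $p\in C_c^\infty((0,1),\C)$, and put $q^\Omega(s):=q(s)+2\Re(p(s)\e^{2i\Omega s})$. As $\Omega\to\infty$ in $2\pi\N$,
\begin{align*}
\tau_\ty(q^\Omega,\lambda)=(1+o(1))\cdot
\begin{cases}
\tau_\ty(q,\lambda),&|\lambda|\le\Omega/2,\\
\tau_\ty(p,\lambda-\Omega),&\lambda\ge\Omega/2,\\
\tau_\ty(\ol p,\lambda+\Omega),&\lambda\le-\Omega/2,
\end{cases}
\end{align*}
uniformly in $\lambda\in\R$ and $\ty\in\mathcal T$.
\end{lm}

\begin{proof}
We have $\norm{q^\Omega}_1\le\norm q_1+2\norm p_1$ and
\begin{align*}
q^\Omega\e^{-2i\lambda s}=q\e^{-2i\lambda s}+p\e^{-2i(\lambda-\Omega)s}+\ol p\e^{-2i(\lambda+\Omega)s}.
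\end{align*}
In each of the three ranges of $\lambda$, the two terms to be discarded oscillate with a frequency of modulus at least $\Omega$. Their integrals over $[0,s]$ are $O(1/\Omega)$ by integration by parts. So Lemma~\ref{lm:avg} applies.
\end{proof}

The third lemma supplies the building blocks. Each has a large $\tau_\ty$ on a compact set $\mathcal U$ of types and a universally bounded $\tau_\ty$ on another set $\mathcal V$.

\begin{lm} \label{lm:blocks}
Let $(\mathcal U,\mathcal V)$ be one of the following pairs:
\begin{itemize}
\item[(a)] $\mathcal U=\{(\D,\theta):\theta\in\T\}$ and $\mathcal V=\mathcal T\setminus\mathcal U$;
\item[(b)] $\mathcal U=\{(\theta,\D):\theta\in I\}$ and $\mathcal V=\{(\theta,\D):\theta\notin I'\}\cup\{(\D,\D)\}$, where $I\ne\T$ is a closed arc and $I'\supset I$ is open;
\item[(c)] $\mathcal U=\{(\D,\D)\}$ and $\mathcal V=\{(\theta_0,\D)\}$, where $\theta_0\in\T$.
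\end{itemize}
Then for all $N>0$ and $\delta\in(0,1]$ there is a $p\in C_c^\infty((0,\delta),\C)$ such that
\begin{align*}
\tau_\ty(p)>N\quad(\ty\in\mathcal U),\qquad\tau_\ty(p)\le3\quad(\ty\in\mathcal V).
\end{align*}
\end{lm}

\begin{proof}
By Lemma~\ref{lm:avg} and approximation in $L^1$, it suffices to find a step function supported in $[0,\delta]$ with $\tau_\ty(p)\ge2N$ on $\mathcal U$ and $\tau_\ty(p)\le2$ on $\mathcal V$. Replacing $(p,z)$ by $(\e^{2i\alpha}p,\e^{i\alpha}z)$ shifts all angles by $\alpha$. We may therefore assume that $I$ is centred at $\pi/2$ in~(b), and that $\theta_0=0$ in~(c). Our step functions will then be real. Identifying $z=z_1+iz_2$ with $(z_1,z_2)^\top$, we can write~\eqref{eq:dirac} as
\begin{align} \label{eq:matrix}
z'=\begin{pmatrix}p&-\lambda\\ \lambda&-p\end{pmatrix}z .
\end{align}
All three potentials begin with a thin layer, $p=-a/\eps$ on $[0,\eps]$, where $a\in\R$. Within this layer $|z|$ varies by a factor of at most $\e^{|a|}$, for every $\lambda$. As $\eps\searrow0$, the matrix mapping $z(0)$ to $z(\eps)$ converges to
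\begin{align*}
D_a:=\operatorname{diag}(\e^{-a},\e^a),
\end{align*}
uniformly for $\lambda$ in bounded sets. The width $\eps$ is always chosen last.
\smallskip

We start with~(a). Let $p=0$ on $(\eps,1]$ and take $a<0$ with $\e^{-2a}>2N$. All solutions satisfy $\int_0^1|z|^2\le(1+\eps\e^{2|a|})|z(1)|^2$, which gives the bound on $\mathcal V$ for small $\eps$. For $\theta\in[0,\pi]$ take $\lambda=\theta$. The solution with $z(1)=\e^{i\theta}$ equals $\e^{i\theta s}$ on $[\eps,1]$. Hence $z(0)\to\e^a$ and $\tau_{(\D,\theta)}(p,\theta)\to\e^{-2a}$ as $\eps\searrow0$, uniformly in $\theta$. This settles~(a).
\smallskip

For (b) and (c) we add a second layer. Let $n\ge12$ satisfy $2n^{-3}\le\delta$, and let $\eps\le n^{-3}\e^{-2|a|}$. Put $p=n^4$ on the interval $(\eps,\eps+n^{-3}]$ and $p=0$ to the right of it, where $|z|$ is then constant. Let $z_{\max}$ be the maximum of $|z|$ on $[\eps,\eps+n^{-3}]$. Then
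\begin{align} \label{eq:int}
\int_0^1|z|^2\le2n^{-3}z_{\max}^2+|z(1)|^2 .
\end{align}
The matrix $B_\lambda$ of~\eqref{eq:matrix} on the second layer has trace zero and satisfies $B_\lambda^2=n^8-\lambda^2$. We distinguish two ranges of $\lambda$.

If $|\lambda|>n^4$, put $\nu:=(\lambda^2-n^8)^{1/2}$. The squared Hilbert--Schmidt norm of $\e^{sB_\lambda}=\cos(\nu s)+\nu^{-1}\sin(\nu s)B_\lambda$ is
\begin{align*}
2+4n^8\nu^{-2}\sin^2(\nu s)\le6n^2\qquad(|s|\le n^{-3}).
\end{align*}
So $z_{\max}^2\le6n^2|z(1)|^2$.

If $|\lambda|\le n^4$, then on the second layer
\begin{align*}
(|z|^2)'=2n^4(z_1^2-z_2^2),\qquad(|z|^2)''=2|z'|^2+2(n^8-\lambda^2)|z|^2\ge0 .
\end{align*}
By convexity, $z_{\max}\le\max\{\e^{|a|}|z(0)|,|z(1)|\}$. If in addition $|z_2(\eps)|\le|z_1(\eps)|$, then $|z|$ is non-decreasing on the layer and $z_{\max}=|z(1)|$.

Inserting these bounds into~\eqref{eq:int}, we arrive at two conclusions:
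\begin{align}
\tau_{(\D,\D)}(p)&\le2\quad\text{if }n^3\ge\e^{2|a|}; \label{eq:dd}\\
\tau_{(\theta,\D)}(p)&\le2\quad\text{if }z(0)=e_\theta\text{ implies }|z_2(\eps)|\le|z_1(\eps)|\text{ for all }|\lambda|\le n^4. \label{eq:cone}
\end{align}
For the lower bounds, observe that for $\lambda=n^4\sin2\psi$ the vector $e_\psi$ is an eigenvector of $B_\lambda$ with eigenvalue $n^4\cos2\psi$. So if, at this frequency, $z(\eps)$ is a multiple of $e_\psi$ and $\cos2\psi\le-\sigma<0$, then
\begin{align} \label{eq:trap}
\frac1{|z(1)|^2}\int_\eps^{\eps+n^{-3}}|z|^2\ge\int_0^{n^{-3}}\e^{2\sigma n^4s}\d s\ge\frac{\e^{\sigma n}}{2n^3}.
\end{align}

To prove (b), choose $a$ such that
\begin{align*}
I\subset\{\theta:|\cot\theta|<\e^{2a}\}\quad\text{and}\quad\{\theta:|\cot\theta|\le\e^{2a}\}\subset I'.
\end{align*}
Let $\psi(\theta)$ be the polar angle of $D_ae_\theta$. By compactness there is a $\sigma>0$ with $\cos2\psi\le-\sigma$ on $I$ and $\cos2\psi\ge\sigma$ outside $I'$. Fix $n$ so large that $n^3\ge\e^{2|a|}$ and $\e^{\sigma n}/(2n^3)>2N$. As $\eps\searrow0$, the solution with $z(0)=e_\theta$ satisfies $z(\eps)\to D_ae_\theta$, uniformly in $\theta$ and $|\lambda|\le n^4$. For small $\eps$, the bound on $\mathcal V$ thus follows from~\eqref{eq:dd} and~\eqref{eq:cone}. The left-hand side of~\eqref{eq:trap} is a continuous function of $\lambda$ and $z(\eps)\ne0$ that does not otherwise depend on $\eps$. So for small $\eps$ it exceeds $2N$ at $\lambda=n^4\sin2\psi(\theta)$, for all $\theta\in I$.
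\smallskip

To prove (c), take $a=n$. Since $D_ae_0$ is a multiple of $e_0$, \eqref{eq:cone} gives $\tau_{(0,\D)}(p)\le2$ for small $\eps$. At $\lambda=0$, the solution with $z(0)=e_{\pi/2}$ has $z(\eps)=\e^ne_{\pi/2}$ and $z(1)=e_{\pi/2}$. By~\eqref{eq:trap} with $\sigma=1$ we get $\tau_{(\D,\D)}(p)\ge\e^n/(4n^3)$, and this exceeds $2N$ for large $n$.
\end{proof}

We can now prove the converse of Corollary~\ref{cor:rules}.

\begin{thm} \label{thm:real}
Let $\mathcal S\subset\mathcal T$ obey (R1), (R2) and (R3). Let $\omega:(0,1]\to(0,\infty)$ be non-decreasing with $\omega(h)/h\to\infty$ as $h\searrow0$. Then $\mathcal S$ is the stability pattern of a string with $T=1$ and
\begin{align} \label{eq:modulus}
|\rho(\zeta)-\rho(\zeta')|\le\omega(|\zeta-\zeta'|)\qquad(\zeta\ne\zeta').
\end{align}
The density $\rho$ can be chosen continuous, equal to $1$ at one endpoint, and infinitely differentiable away from that endpoint.
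\end{thm}

\begin{proof}
If $\mathcal S=\mathcal T$, take $\rho=1$. Otherwise (R2) and a reflection allow us to assume that $\Sigma_1=\emptyset$. We proceed in three steps.
\smallskip

In the first step we select pairs $(\mathcal U_j,\mathcal V_j)$, $j\in\N$, from Lemma~\ref{lm:blocks} such that
\begin{equation} \label{eq:select}
\begin{aligned}
&\text{every }\ty\notin\mathcal S\text{ lies in infinitely many }\mathcal U_j,\\
&\text{every }\ty\in\mathcal S\text{ lies in all but finitely many }\mathcal V_j .
\end{aligned}
\end{equation}
By (R1), $\T\setminus\Sigma_0$ is the intersection of a decreasing sequence of open sets $O_n$. We cover each $O_n$ by at most countably many closed arcs $I$ with open neighbourhoods $I'\subset O_n$, in such a way that no point lies in more than three of these $I'$. If $O_n=\T$, two half circles with $I'=\T$ will do. Otherwise we divide each component of $O_n$ into a two-sided sequence of adjacent closed arcs $I$, and let $I'$ be the interior of the union of $I$ and its two neighbours.

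We now arrange the following pairs in a single sequence:
\begin{itemize}
\item the pairs~(b) belonging to these arcs, for all $n$;
\item infinitely many copies of the pair~(a);
\item if $(\D,\D)\notin\mathcal S$, infinitely many copies of the pair~(c), where $\theta_0$ is chosen with $\Sigma_0\subset\{\theta_0\}$, as (R3) permits.
\end{itemize}
An angle in $\Sigma_0$ lies in only finitely many $O_n$, and hence in only finitely many $I'$. An angle outside $\Sigma_0$ lies in some $I$ for every $n$. This proves~\eqref{eq:select}.
\smallskip

In the second step we superpose the corresponding blocks. Let $p_j$ be given by Lemma~\ref{lm:blocks} for $(\mathcal U_j,\mathcal V_j)$ with $N=2j$ and $\delta=1/j$. As $\mathcal U_j$ is compact and $\tau_\ty(p_j,\lambda)$ is continuous, there is an $r_j$ such that $\max_{|\lambda|\le r_j}\tau_\ty(p_j,\lambda)>2j$ for all $\ty\in\mathcal U_j$. Put $\omega_1(h):=\min\{\omega(h/2),1\}/10$ and
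\begin{align*}
q_0:=0,\qquad q_j(s):=q_{j-1}(s)+2\Re\big(p_j(s)\e^{2i\Omega_js}\big),\qquad Q_j(s):=\int_0^sq_j .
\end{align*}
Starting from $\Omega_0:=0$, we choose $\Omega_j\in2\pi\N$ recursively. We take $\Omega_j\ge\max\{4\Omega_{j-1},2r_j\}$, and so large that
\begin{align}
\tau_\ty(q_j)&\le(1+2^{-j})\max\{\tau_\ty(q_{j-1}),\tau_\ty(p_j),\tau_{\ol\ty}(p_j)\}&&(\ty\in\mathcal T), \label{eq:c1}\\
\tau_\ty(q_j,\lambda)&\ge(1-2^{-j})\,\tau_\ty(q_{j-1},\lambda)&&(\ty\in\mathcal T,\ |\lambda|\le\Omega_j/2), \label{eq:c2}\\
j&\le\max_{|\lambda|\le2\Omega_j}\tau_\ty(q_j,\lambda)&&(\ty\in\mathcal U_j), \label{eq:c3}
\end{align}
and
\begin{align} \label{eq:c4}
\Big|\int_s^{s'}(q_j-q_{j-1})\Big|\le2^{-j}\omega_1(s'-s)\qquad(0\le s<s'\le1).
\end{align}
The first three requirements hold for large $\Omega_j$ by Lemma~\ref{lm:super} and~\eqref{eq:triv}. The left-hand side of~\eqref{eq:c4} is at most $2\norm{p_j}_\infty(s'-s)$. Since $\omega_1(h)/h\to\infty$, there is an $h_j>0$, independent of $\Omega_j$, such that~\eqref{eq:c4} holds for $s'-s\le h_j$. For $s'-s\ge h_j$ it holds once $\Omega_j$ is large, because the left-hand side is uniformly $O(1/\Omega_j)$.

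If $\ty\in\mathcal S$, then $\ol\ty\in\mathcal S$ by (R1). So~\eqref{eq:triv}, \eqref{eq:select} and~\eqref{eq:c1} yield
\begin{align} \label{eq:good}
\sup_j\tau_\ty(q_j)<\infty\qquad(\ty\in\mathcal S).
\end{align}
From~\eqref{eq:c2} and~\eqref{eq:c3} we obtain
\begin{align} \label{eq:bad}
\max_{|\lambda|\le2\Omega_k}\tau_\ty(q_j,\lambda)\ge k/2\qquad(\ty\in\mathcal U_k,\ j\ge k).
\end{align}

In the third step we pass to the limit and produce the string. By~\eqref{eq:c4}, the functions $Q_j$ converge uniformly to a continuous function $Q$ with $Q(0)=0$ and $|Q(s)-Q(s')|\le\omega_1(|s-s'|)$. In particular $|Q|\le1/10$. As $p_j$ is supported in $(0,1/j)$, the function $Q$ is smooth on $(0,1]$. Consider the real solutions $y$ of
\begin{align} \label{eq:Q}
\partial_sy_1=-\lambda\e^{-2Q}y_2,\qquad\partial_sy_2=\lambda\e^{2Q}y_1,
\end{align}
and put $z:=\e^Qy_1+i\e^{-Q}y_2$. Let $\tau^\infty_\ty(\lambda)$ be formed from these functions $z$ in the same way as $\tau_\ty(p,\lambda)$. With $Q_j$ in place of $Q$, the functions $z$ are exactly the solutions of~\eqref{eq:dirac} with potential $q_j$. The solutions of~\eqref{eq:Q} depend continuously on the coefficients, so $\tau_\ty(q_j,\lambda)\to\tau^\infty_\ty(\lambda)$ locally uniformly in $\lambda$. By~\eqref{eq:select}, \eqref{eq:good} and~\eqref{eq:bad}, the function $\tau_\ty^\infty$ is bounded if and only if $\ty\in\mathcal S$.

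Finally, we set
\begin{align*}
\ell:=\int_0^1\e^{-2Q},\qquad\zeta(s):=\frac1\ell\int_0^s\e^{-2Q},\qquad\rho(\zeta(s)):=\e^{4Q(s)},\qquad T:=1 .
\end{align*}
In the variable $\zeta$, the system~\eqref{eq:Q} is equation~\eqref{eq:ode} for this string at the frequency $\ell\lambda$. Moreover,
\begin{align*}
\norm y^2=\frac1\ell\int_0^1|z|^2\d s,\qquad z(0)=y_1(0)+iy_2(0),\qquad|z(1)|\asymp|y(1)| .
\end{align*}
Hence $\tau_\ty(\ell\lambda)\asymp\tau_\ty^\infty(\lambda)$ for $\ty=(\theta,\D)$ and for $\ty=(\D,\D)$. Likewise $\tau_{(\D,\theta)}(\ell\lambda)\asymp\tau^\infty_{(\D,\theta')}(\lambda)$, where $\theta'$ is the argument of $\e^{Q(1)}\cos\theta+i\e^{-Q(1)}\sin\theta$. All these last functions are unbounded because $\Sigma_1=\emptyset$. By Lemma~\ref{lm:crit}, the stability pattern of the string is $\mathcal S$.

The density is continuous, equals $1$ at $0$, and is smooth on $(0,1]$. Since $\mathrm ds/\mathrm d\zeta=\ell\e^{2Q}\le\e^{2/5}<2$, we also have
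\begin{align*}
|\rho(\zeta)-\rho(\zeta')|\le4\e^{2/5}\omega_1(|s-s'|)\le\omega(|s-s'|/2)\le\omega(|\zeta-\zeta'|),
\end{align*}
which is~\eqref{eq:modulus}.
\end{proof}

Replacing $\omega$ by $\min\{\omega,\eps\}$, we can also arrange that $|\rho-1|\le\eps$. The condition on $\omega$ cannot be weakened. Indeed, if $\liminf_{h\searrow0}\omega(h)/h<\infty$, then subdividing intervals shows that~\eqref{eq:modulus} makes $\rho$ Lipschitz continuous, and Schmid's theorem leaves only the pattern $\mathcal T$.
\smallskip

For real boundary conditions the classification becomes finite. We write $\mathsf f$ (free) for the angle $0$ and $\mathsf c$ (clamped) for the angle $\pi/2$. Complexification does not affect exponential stability, so the next result also holds for real-valued solutions.

\begin{cor} \label{cor:13}
Exactly thirteen subsets of the five real types
\begin{align*}
(\mathsf c,\D),\quad(\mathsf f,\D),\quad(\D,\D),\quad(\D,\mathsf f),\quad(\D,\mathsf c)
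\end{align*}
occur as the set of exponentially stable real types of a string. They are the full set, the empty set, $\{(\D,\D)\}$, the five sets
\begin{gather*}
\{(\mathsf c,\D)\},\qquad\{(\mathsf f,\D)\},\qquad\{(\mathsf c,\D),(\D,\D)\},\qquad\{(\mathsf f,\D),(\D,\D)\},\\
\{(\mathsf c,\D),(\mathsf f,\D),(\D,\D)\},
\end{gather*}
and the five mirror images of these. Each of them occurs for a string with the properties listed in Theorem~\ref{thm:real}.
\end{cor}

\begin{proof}
By Lemma~\ref{lm:types} there are no other real types, and (R2) and (R3) exclude every subset that is not listed. The full set is realized by $\rho=T=1$. Each of the other twelve sets, regarded as a subset of $\mathcal T$, obeys the three rules.
\end{proof}

\section{Some examples}

We finish by spelling out four patterns. In each of them $T=1$ and $\rho$ is as close to $1$ as we please. The density obeys any modulus allowed in Theorem~\ref{thm:real}, for instance $\omega(h)=h\log(\e/h)$.

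\begin{ex}
Take $\mathcal S=\{(\mathsf f,\D)\}$ and consider the feedback laws
\begin{align*}
\partial_\zeta w(t,0)=\mu_0\,\partial_tw(t,0),\qquad\partial_\zeta w(t,1)=-\mu_1\,\partial_tw(t,1)
\end{align*}
with $\mu_0\ge0$ and $\mu_1>0$. The energy of classical solutions decreases at the rate $\mu_0|\partial_tw(t,0)|^2+\mu_1|\partial_tw(t,1)|^2$. Nevertheless, the system is exponentially stable if and only if $\mu_0=0$. Attaching a second damper of any strength thus destroys exponential stability. $\blacktriangleleft$
\end{ex}

\begin{ex}
Take $\mathcal S=\{(\mathsf c,\D)\}$. This string is exponentially stable in the configuration of~\cite{Sc} (Example~4.1), that is, clamped on the left and damped on the right with any positive gain. Exponential stability is lost if the left end is released, if it is damped, or if the clamp and the damper change places. $\blacktriangleleft$
\end{ex}

\begin{ex}
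Take $\mathcal S=\{(\theta,\D):\theta\in\T\}\cup\{(\D,\D)\}$. For this string, every boundary condition satisfying~\eqref{eq:diss} with $c=1$ gives exponential stability. No boundary condition that satisfies it only with $c=0$ does. So the two alternatives in Schmid's theorem are not equivalent beyond bounded variation. $\blacktriangleleft$
\end{ex}

\begin{ex}
Take $\mathcal S=\{(\theta,\D):\theta/\pi\in\mathbb Q\}\cup\{(\D,\D)\}$. With a damper on the right and the complex conservative condition with angle $\theta$ on the left, this string is exponentially stable exactly when $\theta/\pi$ is rational. By contrast, no string is exponentially stable exactly when $\theta/\pi$ is irrational, because by Baire's theorem those angles do not form an $F_\sigma$ set. $\blacktriangleleft$
\end{ex}

\end{document}
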